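# Exact MAP Inference and Local Maxima for Ising Models with Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturb-and-MAP models generate a sample by adding noise to the unary potentials of a Markov random field and then maximizing. The maximization is NP-hard in the worst case, and exact guarantees have required couplings that are weak or specially structured. This paper determines how much the noise itself helps. Consider $n$ binary variables, an arbitrary coupling matrix $J$, and independent fields with densities at most $\phi$, and let $F=\phi^2\|J\|_F^2$. We show that (i) the **exact global maximum** can be found with probability $1-\delta$ in time $n^{O(1+F+\log(1/\delta))}$, (ii) the expected number of local maxima is $n^{O(1+F)}$, and (iii) the linear dependence of both exponents on $F$ is optimal for Gaussian and for Gumbel perturbations. The optimality of the running time assumes the randomized exponential time hypothesis. All other statements are unconditional.

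## 1 Introduction

Maximum a posteriori (MAP) inference is a basic task in learning with graphical models. For a binary pairwise model with symmetric couplings $J\in\mathbb R^{n\times n}$, $J_{ii}=0$, and fields $h\in\mathbb R^n$, it asks for

$$
x^*=\arg\max_{x\in\{\pm1\}^n} f(x),\qquad f(x)=\tfrac12x^\top Jx+h^\top x. \tag{1}
$$

The fields are often random. They may be computed from noisy observations, as in image restoration (Besag 1986), or randomized on purpose. Papandreou and Yuille (2011) add independent Gumbel variables to the unary potentials and use $x^*$ as a sample. Hazan and Jaakkola (2012) and Hazan et al. (2019) use the perturbed maximum to bound partition functions. These methods take a solver for (1) as given, which leaves open when the perturbed problem can be solved.

Problem (1) is tractable for all fields if $J$ is nonnegative (Greig et al. 1989), has bounded treewidth, or is positive semidefinite of fixed rank after a suitable diagonal is supplied (Allemand et al. 2001). Lang et al. (2018) treat ferromagnetic Potts instances whose solution is stable under changes of the couplings. The work closest to ours uses the randomness of the fields to make the problem local. Gamarnik et al. (2014) find near-optimal solutions through correlation decay. Leung (2020) computes equilibria of network games by splitting them into small clusters, and Helmuth et al. (2023) approximate partition functions on bounded-degree graphs with strong random fields. These arguments require influence to die out along paths, and so they exclude models with competing macroscopic phases.

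For general couplings, the known guarantees are approximate. Exhaustive sampling (Arora et al. 1999) handles dense instances, and weak regularity (Frieze and Kannan 1999) gives additive error $\varepsilon n\|J\|_F$ in time exponential in a power of $1/\varepsilon$. The same norm controls mean-field approximations and convex hierarchies (Basak and Mukherjee 2017; Jain et al. 2019). Without noise, a bound on $\|J\|_F$ cannot make exact inference easier, since any instance can be rescaled. With noise, to our knowledge, no exact polynomial-time algorithm was known even for $|J_{ij}|\le\beta/n$ with $\beta$ a large constant.

We work in the smoothed model of Beier and Vöcking (2006). The matrix $J$ is arbitrary, and $h_1,\dots,h_n$ are independent with arbitrary densities bounded by a known $\phi$. We show that the complexity of (1), as a function of

$$
F=\phi^2\sum_{i,j}J_{ij}^2,
$$

is $n^{\Theta(1+F)}$. No condition is placed on the signs, rank, sparsity pattern, or row sums of $J$. For constant $\phi$, the models with $|J_{ij}|\le\beta/n$ are thus solvable in polynomial time for every fixed $\beta$. Models with couplings $\pm\beta/d$ on a graph of degree $d$ are solvable in time $2^{o(n)}$ once $d/\log n\to\infty$.

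Section 2 presents the algorithm. In Section 3, we use the same argument to count local maxima. In Section 4, we construct instances showing that neither exponent can be improved beyond a constant factor.

## 2 Main Proposal

Multiplying $f$ by $\phi$, we assume that $\phi=1$. Let $n\ge2$, let $\Phi=\max\{1,F\}$, and let $r_i$ be the Euclidean norm of row $i$ of $J$, so that $\sum_ir_i^2=F$. A variable with $r_i=0$ is set to $\operatorname{sign}(h_i)$ and removed. For a vector $a$, a matrix $K$, and index sets $Q,Q'$, we write $a(Q)=\sum_{i\in Q}a_i$ and $K(Q,Q')=\sum_{i\in Q,j\in Q'}K_{ij}$.

### 2.1 Reduction to Problems with Large Margins

The *margin* of variable $i$ at $x$ is

$$
a_i(x)=x_i(h+Jx)_i .
$$

Flipping $x_i$ lowers $f$ by $2a_i(x)$. The difficulty in (1) comes from groups of variables whose margins are small compared with their interactions. We measure these interactions by

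$$
H_{ij}=\min\Big\{B|J_{ij}|,\ \frac{J_{ij}^2}{r_ir_j}\Big\},\qquad
K=\frac1{30}\Big(H+\frac{rr^\top}{\Phi}+\frac In\Big),\qquad B=1000.
$$

Each of the three matrices in parentheses maps $r$ to a vector that is entrywise at most $r$. Using the Schur test for the operator norm, we get

$$
Kr\le r/10,\qquad \|K\|_{\rm op}\le1/10,\qquad \operatorname{tr}K+\|K\|_F^2=O(\Phi). \tag{2}
$$

Thus $K$ describes a weak interaction, however strong $J$ may be.

**Definition 2.1.** A set $Z\subseteq[n]$ is a *pinning set* for $x$ if the margins $a=a(x)$ satisfy
$$
K(Q,Q)\le2a(Q)\qquad\text{for all }Q\subseteq[n]\setminus Z.
$$

**Lemma 2.1.** *There is an absolute constant $C_0$ such that, with probability at least $1-\delta$, the maximizer $x^*$ has a pinning set of size at most $C_0\Phi+\log_2(1/\delta)$.*

The proof is in Appendix A. Because the size does not depend on $n$, we can try every small set $Z$ and every assignment to it. It remains to solve the problem in which the correct variables are pinned to their correct values.

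### 2.2 How to Solve Each Pinned Problem

We maintain an estimate $\hat u$ of the local fields $h+Jx^*$ and decode it by taking signs. The estimate is then corrected by guessing a sample of $O(\Phi)$ wrongly decoded variables. Sampling to estimate a linear image is Maurey's empirical method (Pisier 1981), and guessing the sample is the idea of Arora et al. (1999). Karpinski and Schudy (2009) also refine a sampled solution by separating clear from doubtful variables.

Two features make the procedure exact at polynomial cost. First, the correction is passed only through the matrix

$$
D_{ij}=J_{ij}\mathbf 1\{|J_{ij}|\le Br_ir_j\}.
$$

Errors transmitted by the remaining entries contract without help. Second, the wrongly decoded variables concentrate where $|\hat u_j|$ is small. Guessing one of them therefore costs a constant number of bits, rather than $\log n$.

---

**Algorithm 1.** Search with the variables in $Z$ pinned to $\sigma\in\{\pm1\}^Z$.

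Set $U=[n]\setminus Z$, $q=\lceil4000B\Phi\rceil$, and $L=\lfloor\log_2(120n^2\sqrt\Phi)\rfloor+1$. Initialize $\hat u=h$ and $P=2n\sqrt\Phi$. Repeat $L$ times:

1. Let $x$ equal $\sigma$ on $Z$ and $\operatorname{sign}(\hat u)$ on $U$, with $\operatorname{sign}(0)=1$.
2. Let $s=\sqrt{P/\Phi}$, $R=8\sqrt{\Phi P}$, and $w_j=r_j\big(1+|\hat u_j|/(sr_j)\big)^{-2}$ for $j\in U$.
3. Make $q$ independent draws. Each is blank with probability $1/2$ and equals $j\in U$ with probability $w_j/(2w(U))$.
4. Let $\xi=-\frac{2R}{q}\sum_j x_je_j/r_j$, summing over the non-blank draws with multiplicity. Here $e_j$ is the $j$th basis vector.
5. Set $\hat u\leftarrow h+Jx+D\xi$ and $P\leftarrow P/2$.

Return $\sigma$ on $Z$ and $\operatorname{sign}(\hat u)$ on $U$. If $U$ is empty, return $\sigma$ immediately.

---

**Lemma 2.2.** *Fix $h$, and let $Z$ be a pinning set for any $\bar x\in\{\pm1\}^n$. On input $(Z,\bar x_Z)$, Algorithm 1 returns $\bar x$ with probability at least $e^{-14qL}$.*

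The proof is in Appendix B.

### 2.3 Guarantee for the Combined Procedure

**Theorem 2.1.** *For every $\delta\in(0,1)$, a randomized algorithm using*
$$
n^{O(1+F+\log(1/\delta))}
$$
*real arithmetic operations returns $x^*$ with probability at least $1-\delta$ over $h$ and its own randomness.*

*Proof.* If $\Phi>n$, enumerate all $2^n$ configurations. Otherwise $L=O(\log n)$, so $e^{14qL}=n^{O(\Phi)}$. Let $z=\lceil C_0\Phi+\log_2(2/\delta)\rceil$. There are at most $(2n+1)^z$ pairs $(Z,\sigma)$ with $|Z|\le z$. Run Algorithm 1 on each pair $\lceil e^{14qL}\log(2/\delta)\rceil$ times, and return the output with the largest value of $f$. By Lemmas 2.1 and 2.2, this fails with probability at most $\delta/2+\delta/2$. ∎

Adding standard Gumbel variables to both unary values of each variable makes $h_i$ logistic with density at most $1/2$. Hence every binary pairwise perturb-and-MAP model with unary perturbations can be sampled to total variation error $\delta$ in time $n^{O(1+\|J\|_F^2+\log(1/\delta))}$.

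## 3 Topology of the Perturbed Objective

We call $x$ a *local maximum* if all its margins are nonnegative. These are the points at which iterated conditional modes (Besag 1986) can stop. Lemma 2.2 does not require $\bar x$ to be a global maximum, and so it limits the number of local maxima that have small pinning sets. The proof of Lemma 2.1 controls the others.

**Theorem 3.1.** *The expected number of local maxima of $f$ is at most $n^{O(1+F)}$.*

The proof is in Appendix C. For constant $F$, the landscape thus has polynomially many peaks. The next section shows that there can be this many, and that they can encode a hard problem.

## 4 Matching Lower Bounds

### 4.1 Background on the Hardness Assumption

The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $\nu$ variables in time $O(2^{c\nu})$. By sparsification (Impagliazzo et al. 2001), the same then holds for 3-coloring graphs on $\nu$ vertices. Splitting the vertices into $k$ groups and listing the colorings of each group gives an instance of $k$-clique with at most $k3^{\lceil\nu/k\rceil}$ vertices. This yields the following standard consequence (see Chen et al. 2006). Under rETH, there is $c_1>0$ such that, for every sufficiently large fixed $k$, no bounded-error algorithm solves $k$-clique on $N$ vertices in time $O(N^{c_1k})$.

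### 4.2 Proposed Construction

We take $h=\theta+g$, where $\theta$ is deterministic and the $g_i$ are independent centered Gaussian or logistic variables, scaled to have peak density one.

A ferromagnetic block stores one bit against such noise at constant cost in $F$. We need to store $\log N$ bits at that cost. To do so, we tune a large block, called a *bath*, to just below its critical coupling. The bath then turns weak couplings to a set of *probe* variables into a strong interaction among the probes.

Let $A$ be the adjacency matrix of a simple graph on $[N]$, and set

$$
m=N^{14},\qquad G=N^{38},\qquad \gamma=N^{-3},\qquad \eta=\sqrt{\frac{Nm\gamma}{G(1+\gamma)}}.
$$

For each $\alpha\in[k]$, create a bath of $G$ variables with sum $M_\alpha$, and $N$ groups of $m$ probes. Let $y_{\alpha v}$ be the fraction of probes equal to $+1$ in group $v$, with $y_{\alpha,N+1}=0$, and let $t_\alpha=\sum_vy_{\alpha v}$. Define

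$$
\Gamma(y)=\sum_{\alpha<\beta}\sum_{v,v'}A_{vv'}(y_{\alpha v}-y_{\alpha,v+1})(y_{\beta v'}-y_{\beta,v'+1}).
$$

We call $y$ a *staircase* if every $y_\alpha$ consists of ones followed by zeros. In a staircase, $t_\alpha$ names a vertex, or none if $t_\alpha=0$, and $\Gamma$ counts the adjacent pairs. Up to a known additive constant, the objective is

$$
f=N^{12}\Gamma(y)+\sum_{\alpha=1}^k\Big[\frac{M_\alpha^2}{4G(1+\gamma)}+\eta M_\alpha t_\alpha-Nm\sum_v(2v-1)y_{\alpha v}\Big]+g^\top x. \tag{3}
$$

### 4.3 Theoretical Justification

**Theorem 4.1.** *Let the noise be Gaussian or logistic, as above.*

*(a) For every fixed $k\ge2$, there is a sequence of instances with $n\to\infty$ and $F\le k$ that have at least $n^{k/39}$ local maxima with probability tending to one.*

*(b) Under rETH, there is $c>0$ with the following property for every sufficiently large fixed $k$. No algorithm running in time $O(n^{ck})$ finds $x^*$ with probability at least $3/4$ for all $(J,\theta)$ with $F\le k$, even if it is given $\theta$.*

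The proof is in Appendix D. In part (b), algorithms are randomized Turing machines with access to the binary digits of the input.

## 5 Discussion

We have shown that independent noise in the $n$ fields suffices to turn the Frobenius norm, which governs approximate inference, into the exponent of exact inference. The same quantity governs the number of local maxima. Both upper bounds rest on one fact: after $O(1+F)$ variables are pinned, the margins at the optimum dominate the interaction $K$ on every set of remaining variables.

The lower bounds concern the worst matrix with a given constant value of $F$. Particular models with large $F$, such as ferromagnets, can be much easier. Our constants are also far too large for practical use, and the algorithm gives no certificate of optimality. It would be interesting to know whether the Sherali–Adams hierarchy becomes exact at a level comparable to $F\log n$, and whether the results extend to interactions of higher order.

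## References

Allemand, K., Fukuda, K., Liebling, T. and Steiner, E. (2001). A polynomial case of unconstrained zero-one quadratic optimization. *Mathematical Programming* 91.

Arora, S., Karger, D. and Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS* 58.

Basak, A. and Mukherjee, S. (2017). Universality of the mean-field for the Potts model. *Probability Theory and Related Fields* 168.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35.

Besag, J. (1986). On the statistical analysis of dirty pictures. *JRSS B* 48.

Chen, J., Huang, X., Kanj, I. and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *JCSS* 72.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.

Gamarnik, D., Goldberg, D. and Weber, T. (2014). Correlation decay in random decision networks. *Mathematics of Operations Research* 39.

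Greig, D., Porteous, B. and Seheult, A. (1989). Exact maximum a posteriori estimation for binary images. *JRSS B* 51.

Hazan, T. and Jaakkola, T. (2012). On the partition function and random maximum a-posteriori perturbations. *ICML*.

Hazan, T., Orabona, F., Sarwate, A., Maji, S. and Jaakkola, T. (2019). High dimensional inference with random maximum a-posteriori perturbations. *IEEE Transactions on Information Theory* 65.

Helmuth, T., Perkins, W. and Petti, S. (2023). Approximation algorithms for the random field Ising model. *SIAM Journal on Discrete Mathematics* 37.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *JCSS* 63.

Jain, V., Koehler, F. and Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*.

Karpinski, M. and Schudy, W. (2009). Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. *STOC*.

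Kempe, D., Kleinberg, J. and Tardos, É. (2003). Maximizing the spread of influence through a social network. *KDD*.

Lang, H., Sontag, D. and Vijayaraghavan, A. (2018). Optimality of approximate inference algorithms on stable instances. *AISTATS*.

Leung, M. (2020). Equilibrium computation in discrete network games. *Quantitative Economics* 11.

Mulmuley, K., Vazirani, U. and Vazirani, V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.

Papandreou, G. and Yuille, A. (2011). Perturb-and-MAP random fields: using discrete optimization to learn and sample from energy models. *ICCV*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

# APPENDIX

## A Proof of Lemma 2.1

We treat global and local maxima together. For an assignment $\sigma$ to a set $S\subseteq[n]$, let $\mathcal G(\sigma)$ be the set of maximizers of $f$ subject to $x_S=\sigma$. Let $\mathcal L(\sigma)$ be the set of $x$ with $x_S=\sigma$ and $a_i(x)\ge0$ for all $i\notin S$. Either choice $\mathcal X\in\{\mathcal G,\mathcal L\}$ has two properties:

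- The set $\mathcal X(\sigma)$ does not depend on $h_S$.
- If $x\in\mathcal X(\sigma)$ and $i\notin S$, then $a_i(x)\ge0$ and $x\in\mathcal X(\sigma\cup\{i\mapsto x_i\})$.

Put $N_{\mathcal X}=\max_{S,\sigma}\mathbb E|\mathcal X(\sigma)|$. Ties have probability zero, so $N_{\mathcal G}=1$.

Number the variables so that $r_1\le\dots\le r_n$. For $S\subseteq[j]$, let $C_j(x,S)$ be the largest set $Q$ with $S\subseteq Q\subseteq[j]$ and

$$
a_i(x)\le K(i,Q)\qquad\text{for all }i\in Q\setminus S.
$$

A largest set exists because such sets are closed under unions. It increases with $S$ and, for fixed $x$, does not depend on $h_S$. Define

$$
Z(x)=\{j:\ j\in C_j(x,\emptyset)\}.
$$

**Lemma A.1.** *The set $Z(x)$ is a pinning set for $x$.*

*Proof.* Let $Q$ be nonempty and disjoint from $Z(x)$, and let $j=\max Q$. Some $i\in Q$ has $a_i>K(i,Q)$, since otherwise $Q\subseteq C_j(x,\emptyset)$ and $j\in Z(x)$. Removing this $i$ lowers $K(Q,Q)$ by at most $2K(i,Q)<2a_i$. The claim follows by induction on $|Q|$. ∎

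**Lemma A.2.** *For an absolute constant $C_0$,*
$$
\mathbb E\sum_{x\in\mathcal X(\emptyset)}2^{|Z(x)|}\le2^{C_0\Phi}N_{\mathcal X}.
$$

The proof iterates the conditioning step of the isolation lemma (Mulmuley et al. 1987; Beier and Vöcking 2006). In the resulting expansion each variable points to one other variable, as in the live-edge description of threshold models of Kempe et al. (2003).

*Proof.* The left side equals $\sum_Y\mathbb E\,\#\{x\in\mathcal X(\emptyset):Y\subseteq Z(x)\}$. The term $Y=\emptyset$ is at most $N_{\mathcal X}$.

*Step 1: a recursion.* Fix a nonempty $Y$. For $j\in Y$, $i\le j$, and an assignment $\sigma$ to $S\subseteq[j]$, let $E_j(i,\sigma)$ be the expected number of $x\in\mathcal X(\sigma)$ such that

$$
i\in C_j(x,S)\quad\text{and}\quad j'\in C_{j'}(x,S)\ \text{ for all }j'\in Y\text{ with }j'>j.
$$

We claim that, for $i\notin S$,

$$
E_j(i,\sigma)\le\sum_{b=\pm1}\ \sum_{i'\le j}K_{ii'}\,E_j\big(i',\sigma\cup\{i\mapsto b\}\big). \tag{4}
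$$

Write $S'=S\cup\{i\}$ and $\sigma'=\sigma\cup\{i\mapsto b\}$. Any $x$ counted on the left with $x_i=b$ belongs to $\mathcal X(\sigma')$. It satisfies the conditions on $j'$ with $S'$ in place of $S$, and

$$
0\le b\big(h_i+(Jx)_i\big)\le K\big(i,C_j(x,S')\big).
$$

Condition on all fields except $h_i$. This fixes $\mathcal X(\sigma')$ and all the sets $C_{j'}(x,S')$ with $j'\ge j$. For each $x$, the last display confines $h_i$ to an interval of length $\sum_{i'}K_{ii'}\mathbf 1\{i'\in C_j(x,S')\}$. The density of $h_i$ is at most one, which proves (4).

*Step 2: expansion.* Start from $E_j(j,\emptyset)$ with $j=\min Y$. Apply (4) repeatedly, recording $\mu(i)=i'$, until $i'$ belongs to the pinned set. The condition $i'\in C_j$ then holds automatically. The current term therefore equals $E_{j^+}(j^+,\sigma)$, where $j^+$ is the next element of $Y$, and we continue from there. Note that $j^+$ is not yet pinned. If there is no next element, the term is at most $N_{\mathcal X}$. Each application of (4) pins a new variable, so the process ends. Summing over the signs gives

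$$
\mathbb E\sum_{x\in\mathcal X(\emptyset)}2^{|Z(x)|}\le N_{\mathcal X}\sum_{(Y,\mu)}\ \prod_{i\in\operatorname{dom}\mu}2K_{i,\mu(i)}. \tag{5}
$$

Here $\mu$ maps its domain into itself, the domain is the union of the forward orbits of $Y$, and the orbit of each $j\in Y$ lies in $[j]$.

*Step 3: summation.* Give the edge $i\to\mu(i)$ weight $2K_{i,\mu(i)}$, and call the vertices of $Y$ *marked*. Each component of $\mu$ is a cycle with trees directed into it. Vertices without a preimage are marked. A marked vertex has the largest index on its orbit, and hence also the largest value of $r$.

For $\rho\ge r_v$, let $V_d(v,\rho)$ be the total weight of trees of depth at most $d$ directed into $v$, with marks on non-root vertices, subject to two conditions. All non-root leaves are marked. Each marked $i$ has $r_i\ge\rho$, and $r_i\ge r_{i'}$ for all $i'$ on its path to $v$. We show by induction that

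$$
V_d(v,\rho)\le1+r_v/\rho.
$$

We have $V_0=1$. An unmarked child $i$ of $v$ must carry a nontrivial subtree, and a marked child must have $r_i\ge\rho$. The possibilities at $i$ thus have total weight at most

$$
\big(V_d(i,\rho\vee r_i)-1\big)+\mathbf 1\{r_i\ge\rho\}\,V_d(i,\rho\vee r_i)\le3r_i/\rho .
$$

By (2) and $r_v\le\rho$,

$$
V_{d+1}(v,\rho)\le\prod_i\big(1+6K_{iv}r_i/\rho\big)\le e^{0.6\,r_v/\rho}\le1+r_v/\rho .
$$

Taking $\rho=r_v$, the trees at each cycle vertex contribute a factor of at most two. On the cycle itself, only the largest vertex can be marked. The total weight of all possible components is therefore at most

$$
\sum_{\ell\ge1}2\cdot2^\ell\operatorname{tr}\big((2K)^\ell\big)\le8\operatorname{tr}K+32\|K\|_F^2\sum_{\ell\ge2}0.4^{\,\ell-2}=O(\Phi).
$$

A pair $(Y,\mu)$ is a set of distinct components, so the sum in (5) is at most the exponential of this quantity. ∎

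*Proof of Lemma 2.1.* Apply Lemma A.2 with $\mathcal X=\mathcal G$, followed by Markov's inequality and Lemma A.1. ∎

## B Proof of Lemma 2.2

Write $a=a(\bar x)$ and $u=h+J\bar x$. Definition 2.1, applied to $Q\cup Q'$, to $Q$, and to singletons, gives for $Q,Q'\subseteq U$ and $i\in U$

$$
H(Q,Q')\le60\big(a(Q)+a(Q')\big),\qquad r(Q)^2\le60\Phi\,a(Q),\qquad a_i\ge\frac1{60n}. \tag{6}
$$

We measure the error of an estimate $\hat u$ by

$$
\Psi(\hat u)=\sum_{i\in U}\big(2|\hat u_i-u_i|-a_i\big)_+ .
$$

Let $\Delta=\{j\in U:\operatorname{sign}(\hat u_j)\ne\bar x_j\}$. For $j\in\Delta$ we have $|\hat u_j-u_j|=|\hat u_j|+a_j$. Hence

$$
a(\Delta)+2\sum_{j\in\Delta}|\hat u_j|\le\Psi(\hat u). \tag{7}
$$

**Lemma B.1.** *If $\Psi(\hat u)\le P$ at the start of a round, then the next estimate $\hat u'$ satisfies $\Psi(\hat u')\le P/2$ with probability at least $e^{-14q}$.*

*Proof. Step 1: an ideal sampling law.* By (6) and (7), $r(\Delta)\le R$. Let $\nu$ give probability $r_j/R$ to each $j\in\Delta$ and the remaining probability to the blank. Suppose for now that the $q$ draws come from $\nu$. Then $\mathbb E\xi=\bar x-x$, and

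$$
\hat u'-u=\zeta-(J-D)(\bar x-x),\qquad \zeta=D(\xi-\mathbb E\xi).
$$

Put $\lambda=4R/q$ and $m_i=\sum_{j\in\Delta}D_{ij}^2/(r_ir_j)$. The coordinate $\zeta_i$ is a sum of independent centered terms, each bounded by $B\lambda r_i$, with total variance at most $\lambda r_im_i$. By Bernstein's inequality, with probability at least $1-2e^{-\tau}$,

$$
|\zeta_i|\le\sqrt{2\lambda r_im_i\tau}+B\lambda r_i\tau\le\tfrac2Bm_i+2B\lambda r_i\tau .
$$

We have $H_{ij}=D_{ij}^2/(r_ir_j)$ where $D_{ij}=J_{ij}$, and $H_{ij}=B|J_{ij}|$ elsewhere. It follows that

$$
|\hat u_i'-u_i|\le\tfrac2BH(i,\Delta)+2B\lambda r_iT_i,
$$

where $T_i\ge0$ and $\mathbb P(T_i>\tau)\le\min\{1,2e^{-\tau}\}$. Therefore

$$
\Psi(\hat u')\le\sum_{i\in U}\Big(\tfrac4BH(i,\Delta)-\tfrac{a_i}2\Big)_+ +\sum_{i\in U}\Big(4B\lambda r_iT_i-\tfrac{a_i}2\Big)_+ . \tag{8}
$$

The first sum equals $\max_{Q\subseteq U}\{\frac4BH(Q,\Delta)-a(Q)/2\}$. By (6) and (7), it is at most $240P/B<P/4$.

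For the second sum, (6) gives for every $t\ge0$

$$
\sum_{i\in U}(tr_i-a_i/2)_+\le\max_{\alpha\ge0}\big\{t\sqrt{60\Phi\alpha}-\alpha/2\big\}=30\Phi t^2.
$$

The expectation of each term can only increase if we replace $T_i$ by one common variable $T$ with tail $\min\{1,2e^{-\tau}\}$. Since $\mathbb ET^2\le4$, the second sum in (8) has expectation at most

$$
1920B^2\lambda^2\Phi=1920\cdot1024\,B^2\Phi^2P/q^2\le P/8 .
$$

By Markov's inequality, the event $\mathcal E=\{\Psi(\hat u')\le P/2\}$ has $\nu^{\otimes q}(\mathcal E)\ge1/2$.

*Step 2: the algorithm's sampling law.* Call this law $\pi$. For $y\ge1$, let $Q_y=\{j\in U:|\hat u_j|\le ysr_j\}$. On this set $|\hat u_j-u_j|\ge a_j-ysr_j$, so that $a(Q_y)\le P+2ys\,r(Q_y)$. Together with (6), this gives

$$
r(Q_y)^2\le60\Phi P+120y\sqrt{\Phi P}\,r(Q_y),
$$

and hence $r(Q_y)\le16yR$. Summing over dyadic values of $y$,

$$
w(U)\le r(Q_1)+\sum_{\ell\ge0}4^{-\ell}r(Q_{2^{\ell+1}})\le80R .
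$$

Thus $\nu(j)/\pi(j)\le160\big(1+|\hat u_j|/(sr_j)\big)^2$, and the ratio at the blank is at most two. Using $\log(1+t)\le t$, (7), and $Rs=8P$,

$$
\mathrm{KL}(\nu\|\pi)\le\log160+\frac2{Rs}\sum_{j\in\Delta}|\hat u_j|\le\log160+\frac18\le6 .
$$

The data processing inequality, applied to the indicator of $\mathcal E$, now yields

$$
6q\ge\tfrac12\log\frac1{\pi^{\otimes q}(\mathcal E)}-\log2 .
$$

Hence $\pi^{\otimes q}(\mathcal E)\ge e^{-12q}/4\ge e^{-14q}$. ∎

*Proof of Lemma 2.2.* Initially $\Psi(h)\le2\|J\bar x\|_1\le2n\sqrt\Phi$. By Lemma B.1, the bound $\Psi(\hat u)\le P$ survives all $L$ rounds with probability at least $e^{-14qL}$. At the end $P<1/(60n)$, so (6) and (7) force $\Delta=\emptyset$. ∎

## C Proof of Theorem 3.1

If $\Phi>n$, the bound $2^n$ suffices. Suppose that $\Phi\le n$, and let $z=\lceil C_0\Phi\rceil+1$.

For fixed $h$ and a fixed input $(Z,\sigma)$, the output probabilities of Algorithm 1 sum to one. By Lemma 2.2, at most $e^{14qL}$ configurations extend $\sigma$ and have $Z$ as a pinning set. By Lemma A.1, at most $(2n+1)^ze^{14qL}\le n^{C\Phi}$ configurations have $|Z(x)|\le z$, where $C$ is absolute. By Lemma A.2, the expected number of local maxima with $|Z(x)|>z$ is at most $N_{\mathcal L}/2$. Therefore

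$$
\mathbb E|\mathcal L(\emptyset)|\le n^{C\Phi}+N_{\mathcal L}/2 .
$$

Pinning variables produces another instance of our model, with shifted fields and no larger values of $n$ and $F$. Its pinned subproblems are also subproblems of the original instance. The same bound thus holds for every $\mathbb E|\mathcal L(\sigma)|$. Since $N_{\mathcal L}\le2^n$ is finite, maximizing over $\sigma$ gives $N_{\mathcal L}\le2n^{C\Phi}$. ∎

## D Proof of Theorem 4.1

Fix $k$ and let $N\to\infty$. Implied constants in this appendix may depend on $k$. The instance (3) has $n=k(G+Nm)\le N^{39}$ variables. Its couplings are of three kinds.

- Within a bath they equal $1/(2G(1+\gamma))$. These contribute at most $k/4$ to $F$.
- Between a bath and its probes they equal $\eta/(2m)$. These contribute $k\eta^2GN/(2m)\le k/(2N)$.
- Between probes they are at most $N^{12}/(2m^2)$ in absolute value, because the coefficients of $\Gamma$ lie in $[-2,2]$. These contribute $O(N^{-2})$.

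Hence $F\le k$ for large $N$.

For a configuration of the probes, let $\bar f$ be the maximum of (3) over the baths, minus the sum of $|g_i|$ over all bath variables.

**Lemma D.1.** *With probability tending to one, the following holds for all probe configurations. If $y^\circ$ is a staircase nearest to $y$ in $\ell_1$ distance and $d=\|y-y^\circ\|_1$, then*
$$
\bar f\le N^{12}\Gamma(y^\circ)-N^{15}d/4+O(N^{11}).
$$
*If $d=0$, then $\bar f=N^{12}\Gamma(y^\circ)+O(N^{11})$.*

*Proof.* We work on the event that

- every probe has $|g_i|\le\log^2N$;
- the noise in every probe group sums to at most $N\sqrt m$ in absolute value;
- in every bath, the empirical distribution function of the noise is uniformly within $N/(2\sqrt G)$ of the true one.

These hold with probability tending to one, by the exponential tails of the noise, Chebyshev's inequality, and the Dvoretzky–Kiefer–Wolfowitz inequality, respectively.

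Consider one bath, drop the index $\alpha$, and put $b=\eta t$. Define

$$
\hat\psi(\tau)=\frac1G\sum_{i\in\text{bath}}\big(|g_i+\tau|-|g_i|\big),\qquad\psi=\mathbb E\hat\psi .
$$

The noise density $p$ is symmetric and Lipschitz with $p\le p(0)=1$, and $\psi''=2p$. Hence $\tau^2-O(|\tau|^3)\le\psi(\tau)\le\tau^2$. Integrating the bound on the distribution functions gives $|\hat\psi(\tau)-\psi(\tau)|\le N|\tau|/\sqrt G$.

Since

$$
\frac{M^2}{4G(1+\gamma)}+bM=\max_\tau\big\{\tau M-G(1+\gamma)(\tau-b)^2\big\},
$$

the bath contributes $G\max_\tau\{\hat\psi(\tau)-(1+\gamma)(\tau-b)^2\}$ to $\bar f$. With $\tau_0=b(1+\gamma)/\gamma$, our choice of $\eta$ gives

$$
G\tau^2-G(1+\gamma)(\tau-b)^2=Nmt^2-G\gamma(\tau-\tau_0)^2,\qquad G\tau_0^2\le2N^{20}.
$$

The contribution is thus at most $Nmt^2+N\sqrt G\tau_0+N^2/(4\gamma)$. Taking $\tau=\tau_0$ shows that it is at least $Nmt^2-N\sqrt G\tau_0-O(G\tau_0^3)$. Both errors are $O(N^{11})$. Consequently,

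$$
\bar f=N^{12}\Gamma(y)-N^{15}\sum_\alpha\Pi(y_\alpha)+\sum_{\text{probes}}g_ix_i+O(N^{11}),
$$

where

$$
\Pi(y)=\sum_v(2v-1)y_v-\Big(\sum_vy_v\Big)^2=\sum_vy_v(1-y_v)+2\sum_{v'<v}y_v(1-y_{v'}).
$$

The penalty $\Pi$ vanishes on staircases. For general $y\in[0,1]^N$, let $v_0$ be the last index with $y_{v_0}\ge1/2$, or zero if there is none. The final expression shows that

$$
\Pi(y)\ge\tfrac12\sum_{v\le v_0}(1-y_v)+\tfrac12\sum_{v>v_0}y_v .
$$

Hence $\sum_\alpha\Pi(y_\alpha)\ge d/2$.

At a staircase, the probe noise is at most $kN^2\sqrt m=O(N^9)$ in absolute value. Passing from $y^\circ$ to $y$ flips $md$ probes. This changes the noise by at most $2N^{14}d\log^2N$, and it changes $N^{12}\Gamma$ by at most $2kN^{13}d$. For large $N$, the two changes total at most $N^{15}d/4$. ∎

*Proof of Theorem 4.1.* For (a), fix a staircase $y^\circ$ and maximize $f$ over the configurations with $\|y-y^\circ\|_1\le1/3$. Distinct staircases are at distance at least one, so these regions are disjoint and $y^\circ$ is the nearest staircase throughout its region. By Lemma D.1, the maximizer has $d=O(N^{-4})$. A single flip changes $d$ by at most $1/m$ and so stays in the region. The maximizer is therefore a local maximum of $f$. There are $(N+1)^k\ge n^{k/39}$ staircases.

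For (b), Lemma D.1 gives

$$
\max\bar f=N^{12}\max_{y^\circ}\Gamma(y^\circ)+O(N^{11}).
$$

The maximum on the right is an integer, and it equals $\binom k2$ exactly when the graph has a $k$-clique. Given a graph, we build (3), draw the noise, run the supposed algorithm, and evaluate its output. This decides $k$-clique with probability at least $3/4-o(1)$. Any requested digits of the input can be generated with polynomial overhead, and the final evaluation needs only constant additive accuracy. The total time is $O(N^{C(1+ck)})$ for an absolute constant $C$. For $c=c_1/(2C)$ and large $k$, this contradicts the consequence of rETH stated in Section 4.1. ∎
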